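# On the Price of Adaptive Learning Rates: AMSGrad and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods such as Adagrad, Adam and AMSGrad aim to perform as well as gradient descent with the best per-coordinate learning rates in hindsight. This is known to be possible on boxes and certain norm balls. We determine how closely it can be achieved on arbitrary convex sets in $\mathbb R^d$: the optimal competitive ratio is $d^{1/6}$, up to a factor $\log^{1/3}d$. The lower bound holds for every algorithm and is caused by rare large gradients. The upper bound rests on a rank argument from communication complexity. We also show that the usual remedy for the non-convergence of Adam, keeping the learning rates non-increasing, forces a ratio of order at least $d^{1/4}$ even when there are no large gradients. On such sequences a simple method whose learning rates can grow has ratio $O(\log d)$.

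## 1 Introduction

The most widely used optimizers in machine learning give each coordinate its own learning rate and set it from the gradients observed so far. The case for doing so was made by Duchi et al. (2011) and McMahan & Streeter (2010). On a box, the regret of Adagrad is within a constant factor of the guarantee that gradient descent would have if its $d$ learning rates were tuned after seeing all the data. McMahan & Streeter proved competitive guarantees of this kind for boxes and certain norm balls, and left arbitrary feasible sets open. Their ratio for a general set depends on how well boxes approximate it, and a single adaptive learning rate gives $O(\sqrt d)$ after rescaling the coordinates. We know of no better published ratio, and of no published lower bound that excludes a constant.

Adam (Kingma & Ba, 2015) has no such guarantee. Reddi et al. (2018) showed that an occasional large gradient among many small ones can give it linear regret. They traced the failure to learning rates that increase, and proposed AMSGrad, whose learning rates never do. This restores sublinear regret. It leaves open whether AMSGrad, or any other algorithm, can keep up with well-tuned learning rates in general.

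We answer this question with the following results.

- The optimal competitive ratio over convex sets in $\mathbb R^d$ is at least $\Omega(d^{1/6})$ and at most $O(d^{1/6}\log^{1/3}d)$. This settles the problem of McMahan & Streeter for per-coordinate learning rates, up to the logarithmic factor. The upper bound is our main result.
- No method with non-increasing learning rates and constant momentum is optimal. Its ratio is $\Omega(d^{1/4})$, however its learning rates depend on the feasible set and the history.
- Rare large gradients are the only source of a polynomial ratio. If no gradient coordinate exceeds $C$ times the norm of its own past, the optimal ratio is $\min\{C,d^{1/6}\}$ up to a logarithmic factor. A method with $O(d)$ memory attains $O(C\log d)$.

## 2 Preliminaries

**Notation.** Products, quotients, absolute values and inequalities of vectors are coordinatewise. For $a\ge0$ we write $\|x\|_a^2=\sum_i a_ix_i^2$. The indicator vector of $S\subseteq[d]$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{[d]}$. For a gradient sequence $g_{1:T}$, we let $\sigma_{t,i}=(\sum_{s\le t}g_{s,i}^2)^{1/2}$. Finally, $L=\log_2(d+1)$.

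**Optimization setup.** The feasible set $\mathcal F\subset\mathbb R^d$ is compact and convex with nonempty interior, and is known to the algorithm. We write $K=\mathcal F-\mathcal F$. In round $t$ the algorithm picks $x_t\in\mathcal F$, pays a convex loss $f_t(x_t)$ and receives $g_t\in\partial f_t(x_t)$. Its regret satisfies
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal F}\sum_{t=1}^Tf_t(u)\le\max_{u\in\mathcal F}\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$
Equality holds for linear losses, so we work with linear losses throughout.

**Learning rates in hindsight.** Projected gradient descent with fixed learning rates $1/a_i$ has regret at most $\frac12\max_{z\in K}\|z\|_a^2+\frac12\|\sigma_T\|_{1/a}^2$ (Zinkevich, 2003). The best such guarantee is
$$B_T=B(g_{1:T})=\inf_{a>0}\ \max_{z\in K}\|z\|_a\cdot\|\sigma_T\|_{1/a}.$$
Up to a factor $\sqrt2$, this is the diagonal benchmark of McMahan & Streeter (2010). An algorithm is *$\rho$-competitive* if $R_T\le\rho B_T$ for all $T$ and all losses. For a randomized algorithm we use the expected regret on a fixed sequence.

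For $C\ge1$, a sequence has *spike ratio at most $C$* if $|g_{t,i}|\le C\sigma_{t-1,i}$ for all $t\ge2$ and all $i$. The value $C=\infty$ imposes no restriction.

Rescaling the coordinates of $x$, and those of $g$ inversely, changes none of these quantities. We say that the coordinates are *normalized* if $a=\mathbf 1$ maximizes $\prod_ia_i$ over
$$\mathcal A=\{a>0:\ \|z\|_a\le1\text{ for all }z\in K\}.$$
A maximizer exists by compactness, so a rescaling that depends only on $\mathcal F$ achieves this.

**Adaptive methods with non-increasing learning rates.** Fix $\beta_1\in[0,1)$, set $m_0=0$, and consider the updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=\arg\min_{x\in\mathcal F}\ \langle m_t,x\rangle+\tfrac12\|x-x_t\|_{a_t}^2 .\tag{1}$$
Here $a_t$ is any function of $\mathcal F$ and $g_{1:t}$ with $a_{t,i}>0$ whenever $\sigma_{t,i}>0$. In the notation of Reddi et al. (2018), $a_t=\sqrt{v_t}/\alpha_t$. We call the method *monotone* if $a_t\ge a_{t-1}$, which is their condition $\Gamma_t\succeq0$. Adagrad and AMSGrad with constant momentum are monotone.

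## 3 The Non-Competitiveness of Adaptive Methods

We first show that monotonicity has a polynomial cost. The feasible set is the sum of an $\ell_1$ ball and a small box:
$$\mathcal F=\{y+z:\ \|y\|_1\le1,\ \|z\|_\infty\le\sqrt{k/d}\},\qquad k=\lfloor\sqrt d\rfloor .\tag{2}$$
Tiny gradients can steer the iterate at almost no cost to $B_T$. The adversary uses them to lead one coordinate at a time far from the origin. If that coordinate still has a large learning rate, the adversary makes it oscillate there. A method can avoid this by lowering all its learning rates in advance, but it is then too slow to cross the box.

**Theorem 1.** *Let $d\ge4$ and let $\mathcal F$ be the set (2). For every monotone method there is a sequence of linear losses with spike ratio at most $1$ on which $R_T\ge\frac{\sqrt k}{50}B_T>0$.*

All proofs are in the appendix. Orabona & Pál (2018) used a related weakness of mirror descent to prove lower bounds on unbounded domains. Theorem 1 holds on a bounded set and covers every rule for choosing non-increasing learning rates.

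The next result applies to all algorithms. It builds on the pattern of Reddi et al. (2018), in which a run of small gradients is followed by a large one of the opposite sign. The adversary offers a small drift on a set of coordinates. If the algorithm follows the drift, a large gradient arrives. Otherwise the drift continues and the comparator collects it.

As in mistake-bound arguments (Littlestone, 1988), these choices trace a path in a binary tree, and we encode the paths as vertices of $\mathcal F$. Every vertex has little overlap with the coordinates that received large gradients. In hindsight, it is therefore cheap to give all those coordinates small learning rates.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $d$ and $C\in[1,\infty]$ there is a feasible set $\mathcal F\subset\mathbb R^d$ such that every algorithm, possibly randomized, has*
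$$\mathbb E R_T\ge c\min\{C,d^{1/6}\}\,B_T>0$$
*on some fixed sequence of linear losses with spike ratio at most $C$.*

In particular, no constant ratio is possible on general convex sets. The theorem places no limit on memory or computation.

## 4 A Variant with Growing Learning Rates: SinhGrad

Theorem 2 leaves room for a small ratio when $C$ is small, and Theorem 1 shows that monotone methods cannot reach it. We use instead the regularizer
$$\varphi(x)=x\operatorname{arcsinh}(\sqrt d\,x)+1/\sqrt d .$$

> **Algorithm 1: SinhGrad**
>
> **Input:** $\mathcal F$ in normalized coordinates, translated to contain $x_1=0$; a finite $C\ge1$.
>
> Set $\theta_0=\sigma_0=0$. For $t=1,2,\dots$:
> 1. Receive $g_t$. Set $\theta_t=\theta_{t-1}+g_t$ and $\sigma_t^2=\sigma_{t-1}^2+g_t^2$.
> 2. Choose $x_{t+1}\in\arg\min_{x\in\mathcal F}\ \langle\theta_t,x\rangle+4C\sum_i\sigma_{t,i}\varphi(x_i)$.

The method stores two vectors and minimizes a separable convex function over $\mathcal F$ in each round. Its local learning rate in coordinate $i$ is of order $(|x_{t,i}|+d^{-1/2})/(C\sigma_{t,i})$. It thus remembers all past gradients, as Adagrad does, but speeds up when a coordinate moves away from its initial value.

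The ingredients come from earlier work. The regularizer is a variant of the hyperbolic entropy of Ghai et al. (2020). The analysis follows ideas from parameter-free online learning (Cutkosky & Boahen, 2017; Jacobsen & Cutkosky, 2022), where sudden growth of the gradients is a known difficulty.

**Theorem 3.** *On every feasible set and every sequence with spike ratio at most $C$, SinhGrad satisfies*
$$R_T\le\big(1+4C(1+\operatorname{arcsinh}\sqrt d)\big)B_T=O(CL)\,B_T .$$

For $C=1$, Theorems 1 and 3 separate a ratio of $\Omega(d^{1/4})$ from a ratio of $O(\log d)$.

## 5 The Optimal Ratio for Arbitrary Gradients

We now remove every assumption on the gradients.

**Theorem 4.** *For every feasible set $\mathcal F\subset\mathbb R^d$ there is a deterministic algorithm such that, for all $T$ and all convex losses,*
$$R_T\le O\big(d^{1/6}L^{1/3}\big)\,B_T .$$
*The implied constant is absolute. The algorithm needs neither the horizon nor a bound on the gradients.*

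The proof begins with the standard minimax reduction from regret to a martingale inequality (Abernethy et al., 2009; Foster et al., 2015). Foster et al. (2017) use this route to obtain adaptive bounds in terms of the UMD constant of a norm. Here we need an inequality for every feasible set.

The difficult term is the compensator of the jumps, which records large gradients that were likely at some time but may never have arrived. A union bound over the supports of all comparators is too expensive to control it. However, the large coordinates of any $z\in K$ have small intersection with the large coordinates of any $a\in\mathcal A$. The disjointness matrix of these two families of sets therefore has low rank.

The rank-halving argument of Lovász & Saks (1993), a relative of the clique versus independent set protocol of Yannakakis (1991), then gives a short list of sets that separates all disjoint pairs. We take the union bound over this list.

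**Corollary 1.** *Let $\rho^*(d,C)$ be the supremum, over feasible sets in $\mathbb R^d$, of the best competitive ratio on sequences with spike ratio at most $C$. Then*
$$\Omega\big(\min\{C,\ d^{1/6}\}\big)\le\rho^*(d,C)\le O\big(\min\{CL,\ d^{1/6}L^{1/3}\}\big).$$

## 6 Discussion

Two separate effects keep adaptive methods from matching the best per-coordinate learning rates. Non-increasing learning rates cost at least $d^{1/4}$, and this cost can be avoided. Rare large gradients cost $d^{1/6}$ in the worst case, and no algorithm avoids that cost.

Our results are theoretical and leave two gaps. The bounds for unrestricted gradients differ by a factor $\log^{1/3}d$. In addition, the algorithm of Theorem 4 is defined through the value of a game, and we do not know an efficient implementation.

# Appendix

## A Proof of Theorem 1

Put $r=\sqrt{k/d}\le1$, $\epsilon=r/4$ and $u=-r\mathbf 1\in\mathcal F$. The construction has a scale $\Lambda$, which will tend to infinity. In this proof, $O(1)$ may depend on $d$ and the method but not on $\Lambda$.

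**Removing momentum.** The adversary can prescribe $m_t$ by playing $g_t=m_t+\kappa(m_t-m_{t-1})$, where $\kappa=\beta_1/(1-\beta_1)$. We take $m_1=\mathbf 1/(1-\beta_1)$ and keep $\|m_t\|_\infty\le1$ afterwards. Then $|g_t|\le g_1$ for all $t$, so the spike ratio is at most $1$. Also $a_{\min}:=\min_ia_{1,i}>0$.

The optimality condition in (1) gives
$$\langle m_t,x_t-x_{t+1}\rangle\ge\|x_t-x_{t+1}\|_{a_t}^2\ge0.\tag{3}$$
Summing by parts, as in Alacaoglu et al. (2020), we get for every $w\in\mathcal F$
$$\sum_{t\le T}\langle m_t-m_{t-1},x_t-w\rangle=\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle+\langle m_T,x_T-w\rangle\ge-O(1).$$
Hence
$$R_T\ge\sum_{t\le T}\langle m_t,x_t-w\rangle-O(1).\tag{4}$$

**First phase.** For $t\ge2$, play $m_t=\operatorname{sign}(x_t)$ as long as $\|x_t\|_\infty>\epsilon$. If this never ends, (4) with $w=0$ gives linear regret while $B_T=O(\sqrt T)$, and we are done. Otherwise, let $t_0\ge2$ be the first time with $\|x_{t_0}\|_\infty\le\epsilon$. This phase does not depend on $\Lambda$.

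**Second phase.** Fix $\Lambda$. Let $\delta=\Lambda/\sqrt M$, where the integer $M$ is large enough that $\delta\le\min\{1,\epsilon a_{\min}\}$. To *push* coordinate $i$ up or down is to play $m_t=-\delta e_i$ or $m_t=\delta e_i$, respectively. For $i=1,\dots,d$ in turn, do the following.

1. Push $i$ up until $x_i\ge1$.
2. If the current value of $a_i$ is below $\Lambda$, *mark* $i$. In that case, for exactly $M$ rounds, alternately push it down until $x_i\le3/4$ and up until $x_i\ge1$.
3. Push $i$ down until $x_i\le\epsilon$.

End the phase, at round $t_1$, as soon as either $\|a_t\|_1\ge d\Lambda/2$ or step 2 has been completed for $k$ marked coordinates.

Each unprojected step has length at most $\epsilon$. The active coordinate thus stays in $[-\epsilon,1+\epsilon]$ and the others stay in $[-\epsilon,\epsilon]$. Such points lie in $\mathcal F$, so no projection occurs.

While $\|a_t\|_1<d\Lambda/2$, each step has length at least $2\delta/(d\Lambda)$, so all pushes terminate. One of the two stopping conditions must occur, since otherwise at least $d-k\ge d/2$ unmarked coordinates would have $a_i\ge\Lambda$.

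Because there is no projection, every round of this phase satisfies
$$2\langle m_t,x_t-u\rangle=\|x_t-u\|_{a_t}^2-\|x_{t+1}-u\|_{a_t}^2+\|m_t\|_{1/a_t}^2 .\tag{5}$$

**Third phase.** Let $a=a_{t_1}$ and $y=x_{t_1+1}-u$. Play $m_t=ay/n$ for $n$ rounds, with $n$ large. By (3) and $a_t\ge a$, each step has $a$-norm at most $\|y\|_a/n$. This phase therefore adds at least
$$\sum_{s=0}^{n-1}\frac{1-s/n}{n}\|y\|_a^2\ge\tfrac12\|y\|_a^2$$
to $\sum_t\langle m_t,x_t-u\rangle$.

**The regret.** The last bound cancels the negative end term in the sum of (5). By (4),
$$2R_T\ge\|x_{t_0}-u\|^2_{a_{t_0-1}}+\sum_{t=t_0}^{t_1}\Big(\|x_t-u\|_{a_t-a_{t-1}}^2+\|m_t\|_{1/a_t}^2\Big)-O(1).$$
Throughout the second phase, $(x_{t,i}-u_i)^2\ge r^2/2$. During step 2 for coordinate $i$ we have $x_{t,i}\ge1/2$, so this improves to $r^2/2+1/4$. Thus
$$R_T\ge\frac{r^2}4\|a_{t_1}\|_1+\sum_{i\text{ marked}}\ \sum_{t\text{ in step 2 of }i}\Big(\frac{a_{t,i}-a_{t-1,i}}8+\frac{\delta^2}{2a_{t,i}}\Big)-O(1).$$
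A completed step 2 contributes at least $\Lambda/8$. Indeed, either $a_i$ rises from below $\Lambda$ to at least $2\Lambda$, or the second terms sum to at least $M\delta^2/(4\Lambda)=\Lambda/4$. Under either stopping condition, $R_T\ge k\Lambda/8-O(1)$.

**The benchmark.** Let $J$ be the set of marked coordinates, so $|J|\le k$. We have $g_t=m_t$ except when $m_t$ changes. A complete push in step 2 lasts at least $a_{\min}/(4\delta)$ rounds.

For fixed $\Lambda$, the second phase therefore has $O_\Lambda(1/\delta)$ changes of $m_t$ and $O_\Lambda(1/\delta)$ rounds outside step 2. Apart from round $t_0$, each of these rounds has $\|g_t\|_2^2=O(\delta^2)$. Choosing $\delta$ small and then $n$ large gives $\sigma_T^2\le\Lambda^2\mathbf 1_J+O(1)\mathbf 1$.

Take $b=\mathbf 1_J+\mathbf 1/k$. Both summands in (2) have $b$-norm at most $\sqrt2$, so
$$B_T\le4\sqrt2\,\big(k\Lambda^2+O(1)\big)^{1/2}.$$
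Since $32\sqrt2<50$, the theorem follows for large $\Lambda$. ∎

## B Proof of Theorem 2

On a fixed linear sequence, a randomized algorithm has the same expected regret as the deterministic algorithm that plays $\mathbb Ex_t$. We may thus assume that the algorithm is deterministic.

Let $k=\lfloor\min\{C^2/4,(d/44)^{1/3}\}\rfloor$. If $k<100$, a constant ratio suffices. On the Euclidean ball, one round with $g_1=\pm e_1$ gives ratio at least $1/2$. Assume from now on that $k\ge100$.

**The feasible set.** Call binary strings of length less than $k$ *nodes*, and strings of length $k$ *leaves*. For a leaf $\omega$, let $I(\omega)$ and $Z(\omega)$ be its proper prefixes that are followed by $1$ and by $0$, respectively. The set $Z(\omega)\cap I(\omega')$ can contain only the node at which $\omega$ and $\omega'$ separate.

Take $k$ disjoint blocks of $q=44k^2$ coordinates each. For each node $v$, form $H_v$ by choosing one uniform coordinate from each block, all independently.

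Given two leaves, let $V$ be the set of at most $2k$ nodes on their paths, and let
$$X=\sum_{v\in V}|H_v|-\Big|\bigcup_{v\in V}H_v\Big| .$$
Reveal the at most $2k^2$ choices one at a time. Each repeats an earlier choice with conditional probability at most $2k/q$, and $X$ counts the repeats. Hence
$$\Pr[X\ge k]\le\binom{2k^2}{k}\Big(\frac{2k}q\Big)^k\le\Big(\frac{4ek^2}{q}\Big)^k<4^{-k}.$$
We can therefore fix the sets so that $X<k$ for all $4^k$ pairs of leaves.

Let $U_\omega=\bigcup_{v\in I(\omega)}H_v$ and $S_\omega=\bigcup_{v\in Z(\omega)}H_v$. Counting repeats with the nodes of $I(\omega')$ listed first gives, for all $\omega$ and $\omega'$,
$$\sum_{v\in Z(\omega)}|H_v\cap U_\omega|\le k,\qquad|S_\omega\cap U_{\omega'}|\le2k.\tag{6}$$
Let $\mathcal F\subseteq[0,1]^d$ be the convex hull of $0,e_1,\dots,e_d$ and all the vectors $\mathbf 1_{U_\omega}$.

**The losses.** Choose an integer $p\ge1$ with $\eta=2^{-p}k^{-1/2}\le1/d$, and play $g_1=\eta\mathbf 1$. Start at the root. At node $v$, with $h=\mathbf 1_{H_v}$, run the following stage.

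1. Warm up with the gradients $2\eta h,4\eta h,\dots,2^p\eta h$.
2. For at most $k$ rounds, inspect $x_t$. If $\langle h,x_t\rangle<k/2$, play $-h/k$. Otherwise play $2h$, end the stage and move to $v0$.
3. If $2h$ was never played, move to $v1$.

After a warm-up, $\sigma_{t,i}\ge k^{-1/2}$ on $H_v$. So the spike ratio is at most $2\sqrt k\le C$.

**The regret.** Let $\omega$ be the leaf reached, and compare with $u=\mathbf 1_{U_\omega}$. The first round contributes at least $-1$, and each warm-up contributes at least $-2\sqrt k$.

If $v\in I(\omega)$, then $\langle h,u\rangle=k$, so step 2 contributes at least $k/2$. If $v\in Z(\omega)$, the algorithm pays at least $-k/2+k$ in step 2, while $u$ pays at most $2|H_v\cap U_\omega|$. By (6),
$$R_T\ge k^2/2-2k-2k^{3/2}-1\ge k^2/4 .$$

**The benchmark.** Take $a=\mathbf 1_{S_\omega}+\mathbf 1/k$. By (6) and $|U_{\omega'}|\le k^2$, every vertex of $\mathcal F$ has squared $a$-norm at most $3k$. Thus $\max_{z\in K}\|z\|_a^2\le12k$.

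The first round contributes at most $k$ to $\|\sigma_T\|_{1/a}^2$. In each stage, the warm-up contributes at most $2k$, the small gradients at most $k$, and the large gradient at most $4k$. The total is at most $8k^2$. Hence $B_T\le10k^{3/2}$ and $R_T\ge\frac{\sqrt k}{40}B_T$. ∎

## C Proof of Theorem 3

Let $\epsilon=1/\sqrt d$. Differentiating twice, and separately considering $|x|\le\epsilon$ and $|x|>\epsilon$, we find
$$\varphi''(x)\ge\frac1{|x|+\epsilon},\qquad\varphi(x)\ge\frac{|x|+\epsilon}2 .$$
Let $H_t$ be the function minimized in round $t$ of Algorithm 1, and let $H_0=0$. For $u\in\mathcal F$, telescoping and $H_T(x_{T+1})\le H_T(u)$ give
$$\sum_t\langle g_t,x_t-u\rangle\le4C\sum_i\sigma_{T,i}\varphi(u_i)+\sum_t\zeta_t,\qquad\zeta_t=\langle g_t,x_t\rangle+H_{t-1}(x_t)-H_t(x_{t+1}).$$
Since $0\in\mathcal F$, we have $u\in K$. Lemma 3 in Appendix E then gives $\sum_i\sigma_{T,i}\varphi(u_i)\le(1+\operatorname{arcsinh}\sqrt d)B_T$ and $\zeta_1\le\langle g_1,x_1-x_2\rangle\le B_T$. It remains to show that $\zeta_t\le0$ for $t\ge2$.

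For a coordinate $i$, write $g=|g_{t,i}|$, $\sigma=\sigma_{t-1,i}$, $\sigma'=\sigma_{t,i}$, $w=|x_{t+1,i}-x_{t,i}|$ and $Y=|x_{t+1,i}|+\epsilon$. Between $x_{t,i}$ and $x_{t+1,i}$ we have $\varphi''\ge1/(Y+w)$. As $x_t$ minimizes $H_{t-1}$ over $\mathcal F$, the quantity $\zeta_t$ is at most the sum over $i$ of
$$gw-4C\Big[\frac{\sigma w^2}{2(Y+w)}+\frac{(\sigma'-\sigma)Y}2\Big].$$
If $\sigma=0$, then $g=0$ and this term vanishes. Otherwise $g\le C\sigma$ and $\sigma'-\sigma=g^2/(\sigma+\sigma')\ge g^2/(3C\sigma)$. There are two cases.

- If $w\ge Y$, the bracket is at least $\sigma w/4\ge gw/(4C)$.
- If $w<Y$, it is at least $\frac{\sigma w^2}{4Y}+\frac{g^2Y}{6C\sigma}\ge\frac{gw}{\sqrt{6C}}\ge\frac{gw}{4C}$.

Hence $\zeta_t\le0$. ∎

## D Proof of Theorem 4

We work in normalized coordinates and put
$$\rho=(dL^2)^{1/6},\qquad N(y)=\max_{z\in K}\sum_i|z_iy_i| .$$
The function $N$ is a norm and is monotone in $|y|$. Call a sequence *admissible* if its benchmark is less than $1$. By Lemma 3, an admissible sequence satisfies
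$$\|\sigma_T\|_1\le\sqrt d,\qquad N(\sigma_T)\le1,\qquad\sum_tN(g_t)^2\le1.\tag{7}$$

In the next two lemmas, $g_{1:T}$ is a random sequence that takes finitely many values, all admissible. We write $\mathbb E_{t-1}$ for expectation given $g_{1:t-1}$. For an adapted sequence $y$, we let $\Delta(y)=\sum_t(y_t-\mathbb E_{t-1}y_t)$.

The first lemma controls jumps of size about $\lambda$ against comparator coordinates of size about $c$.

**Lemma 1.** *Fix $c,\lambda>0$. Let $S=\{i:\sigma_{T,i}>\lambda/2\}$, and let $b_t$ be adapted with $0\le b_t\le|g_t|$ and $\sum_tb_t\le\lambda\mathbf 1_S$. Let $\mathcal U$ consist of the sets $\{i:|z_i|>c/2\}$ for $z\in K$. Then*
$$\mathbb E\max_{U\in\mathcal U}\ c\sum_t\sum_{i\in U}\mathbb E_{t-1}b_{t,i}\le20r+8,\qquad\text{where }r=\Big(\frac{L^2}{c\lambda}\Big)^{1/3}.$$

*Proof.* Let $\mathcal G$ be the family of all sets $G\subseteq[d]$ with $|U\cap G|\le4r^2/L^2$ for every $U\in\mathcal U$. Lemma 4 in Appendix E gives a deterministic family $\mathcal Q$, with $\ln|\mathcal Q|\le4r^2$, that separates every disjoint pair in $\mathcal U\times\mathcal G$.

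*Step 1: for every outcome and every $U\in\mathcal U$, some $Q\in\mathcal Q$ satisfies*
$$U\subseteq Q,\qquad c\lambda|Q\cap S|\le4r+4.\tag{8}$$

By admissibility, there is $a\in\mathcal A$, depending on the outcome, with $\|\sigma_T\|_{1/a}\le1$. Let $G=\{i:a_i\ge r\lambda/c\}$. Since $a\in\mathcal A$, every $U'\in\mathcal U$ satisfies
$$|U'\cap G|\cdot\frac{r\lambda}c\cdot\frac{c^2}4\le1,\qquad\text{that is,}\qquad|U'\cap G|\le\frac4{rc\lambda}=\frac{4r^2}{L^2}.$$
So $G\setminus U\in\mathcal G$, and some $Q\in\mathcal Q$ contains $U$ and avoids $G\setminus U$. For this set,
$$Q\cap S\subseteq(S\setminus G)\cup(U\cap S).$$
Each $i\in S\setminus G$ has $\sigma_{T,i}^2/a_i\ge c\lambda/(4r)$, so $c\lambda|S\setminus G|\le4r$. Also $c\lambda|U\cap S|\le4N(\sigma_T)\le4$. This proves (8).

*Step 2: a union bound over $\mathcal Q$.* For each fixed $Q$, define
$$\xi_t^Q=\min\Big\{1,\ rc\sum_{i\in Q}b_{t,i}\Big\},\qquad Y^Q=\sum_t\Big(\tfrac12\mathbb E_{t-1}\xi_t^Q-\xi_t^Q\Big).$$
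On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$. Hence $\mathbb E_{t-1}e^{-\xi_t^Q}\le\exp(-\frac12\mathbb E_{t-1}\xi_t^Q)$, and so $\mathbb Ee^{Y^Q}\le1$. By Jensen's inequality, $Y=\max_QY^Q$ satisfies $\mathbb EY\le\ln|\mathcal Q|\le4r^2$.

*Step 3: removing the truncation.* Fix $U\in\mathcal U$ and $Q\in\mathcal Q$ with $U\subseteq Q$. We have $c\sum_{i\in U}b_{t,i}\le2N(b_t)$. Since $s\le\min\{1,s\}+s^2$ for $s\ge0$,
$$c\sum_{i\in U}b_{t,i}\le\xi_t^Q/r+4rN(b_t)^2 .$$
Taking conditional expectations and summing over $t$ gives
$$c\sum_t\sum_{i\in U}\mathbb E_{t-1}b_{t,i}\le\frac2r\Big(Y+\sum_t\xi_t^Q\Big)+4r\sum_t\mathbb E_{t-1}N(b_t)^2 .$$
This holds at every outcome for all such pairs $(U,Q)$ at once. We may therefore choose $Q$ by Step 1, which gives $\sum_t\xi_t^Q\le rc\lambda|Q\cap S|\le4r^2+4r$.

Now maximize over $U$, take expectations and use (7). The result is at most $8r+(8r+8)+4r$. ∎

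**Lemma 2.** $\mathbb EN(\Delta(g))=O(\rho)$.

*Proof.* For $j,l\ge0$, put $\lambda_j=2^j\rho^2/\sqrt d$ and $c_l=2^l\rho/\sqrt d$. Write $g_t=\sum_{j\ge0}g_t^j$, where $g_t^0$ keeps the coordinates with $\sigma_{t,i}\le\lambda_0$, and $g_t^j$ for $j\ge1$ keeps those with $\lambda_j/2<\sigma_{t,i}\le\lambda_j$. These sequences are adapted, and
$$\sum_t(g_{t,i}^j)^2\le\min\{\lambda_j,\sigma_{T,i}\}^2 .\tag{9}$$
Since $\sigma_{T,i}\le\sqrt d$, only levels $j\le L+1$ occur.

For $j\ge1$, let $S_t^j=\{i:\sigma_{t,i}>\lambda_j/2\}$. By (7), $N(\mathbf 1_{S_T^j})\le2/\lambda_j$. Split $g_t^j=y_t^j+b_t^j$, where $y_t^j$ is supported on $S_{t-1}^j$ and the jump $b_t^j$ is supported on $S_t^j\setminus S_{t-1}^j$. We bound four contributions.

*The lowest level.* By orthogonality of martingale differences, (9) and (7),
$$\mathbb E\|\Delta(g^0)\|_2^2\le\lambda_0\,\mathbb E\|\sigma_T\|_1\le\rho^2 .$$
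Since $N\le\|\cdot\|_2$, we get $\mathbb EN(\Delta(g^0))\le\rho$.

*The terms with predictable support.* Fix $i$ and a sign, and let $\xi_t=\pm y_{t,i}^j/(2\lambda_j)$. By (9), $|\xi_t|\le1/2$ and $\sum_t\xi_t^2\le1/4$. The inequality $e^{\xi-\xi^2}\le1+\xi$, valid for $|\xi|\le1/2$, gives
$$\mathbb E\exp\sum_t(\xi_t-\mathbb E_{t-1}\xi_t-\xi_t^2)\le1 .$$
Summing over the $2d$ choices and applying Jensen's inequality, we obtain $\mathbb E\|\Delta(y^j)\|_\infty\le2\lambda_j(\frac14+\ln2d)$.

The set $S_{t-1}^j$ is determined by $g_{1:t-1}$, so $\Delta(y^j)$ is supported on $S_T^j$. Hence $\mathbb EN(\Delta(y^j))=O(L)$, and these terms total $O(L^2)$.

*The jumps.* Each coordinate enters $S_t^j$ at most once, so $\sum_t|b_t^j|\le\lambda_j\mathbf 1_{S_T^j}$. Thus $N(\sum_tb_t^j)\le2$, and these terms total $O(L)$.

*The compensators of the jumps.* It remains to bound $\sum_j\mathbb EN(p^j)$, where $p^j=\sum_t\mathbb E_{t-1}|b_t^j|$. Group the coordinates of $z\in K$ by size. As $|z_i|\le1$,
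$$N(p^j)\le c_0\|p^j\|_1+\sum_{1\le l\le L+1}\ \max_{z\in K}\ c_l\sum_{i:|z_i|>c_l/2}p_i^j .$$
We have $\sum_{j,t}|b_{t,i}^j|\le\sum_{j:\lambda_j<2\sigma_{T,i}}\lambda_j\le4\sigma_{T,i}$. Summed over $j$, the first terms therefore have expectation at most $4c_0\sqrt d=4\rho$.

For the remaining terms, apply Lemma 1 to $|b^j|$ with $c=c_l$ and $\lambda=\lambda_j$. Its parameter is
$$r=2^{-(j+l)/3}\big(dL^2/\rho^3\big)^{1/3}=2^{-(j+l)/3}\rho .$$
The sum of $20r+8$ over $j$ and $l$ is $O(\rho+L^2)$. Since $L^2=O(\rho)$, the lemma follows. ∎

We now construct the algorithm.

**Admissible sequences.** Prefixes of admissible sequences are admissible, and appending zeros preserves admissibility. For an admissible history $h=g_{1:t}$, define
$$V(h)=\sup\ \mathbb E\Big[\sum_{s=t+1}^T\min_{x\in\mathcal F}\langle\mathbb E_{s-1}g_s,x\rangle-\min_{u\in\mathcal F}\sum_{s=1}^T\langle g_s,u\rangle\Big].$$
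The supremum is over all $T\ge t$ and all finitely supported random continuations that keep the sequence admissible.

Fix $x_0\in\mathcal F$. For the empty history, bound each minimum over $x$ by its value at the minimizer $u$. The bracket is then at most
$$-\langle\Delta(g),u\rangle\le N(\Delta(g))-\langle\Delta(g),x_0\rangle .$$
The last term has mean zero, so Lemma 2 gives $V(\emptyset)=O(\rho)$.

Let $\mu$ be a finitely supported distribution on vectors $g$ for which $(h,g)$ is admissible. We may draw $g$ from $\mu$ and follow it with any continuation of $(h,g)$, padding with zeros to a common length. Therefore
$$\min_{x\in\mathcal F}\mathbb E_{g\sim\mu}\big[\langle g,x\rangle+V(h,g)\big]\le V(h).$$
Taking point masses shows by induction that $V$ is finite.

For any finite set of such vectors $g$, the minimax theorem now gives one $x\in\mathcal F$ with
$$\langle g,x\rangle+V(h,g)\le V(h)$$
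for all of them. These are closed conditions on the compact set $\mathcal F$, so a single $x$ satisfies them for every $g$ with $(h,g)$ admissible.

The algorithm plays this $x$ after history $h$. Summing over rounds and using $V(g_{1:T})\ge-\min_u\sum_s\langle g_s,u\rangle$, we obtain $R_T\le V(\emptyset)=O(\rho)$ on every admissible sequence.

**Arbitrary sequences.** Keep a threshold $\tau$, initially $0$. Call round $t$ a *reset* if $B_t>0$ and $B_t\ge\tau$. After a reset, put $\tau=2B_t$ and restart the strategy above, feeding it the subsequent gradients divided by $\tau$. Until the first reset, play any point; all earlier gradients are zero.

The benchmark is homogeneous and monotone in $\sigma$. The scaled gradients strictly between two resets, or after the last reset, therefore form an admissible sequence. The period after a reset at $t$ thus has regret $O(\rho)B_t$. The reset round itself has regret at most $N(g_t)\le B_t$.

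The values $B_t$ at successive resets at least double, so they sum to at most $2B_T$. Hence $R_T=O(\rho)B_T$. ∎

## E Auxiliary Lemmas

The first lemma uses the diagonal form of the optimality condition for the Löwner–John ellipsoid.

**Lemma 3.** *In normalized coordinates, $K$ lies in the Euclidean unit ball. Moreover, with $N(y)=\max_{z\in K}\sum_i|z_iy_i|$,*
$$\|\sigma_T\|_1\le\sqrt d\,B_T,\qquad N(\sigma_T)\le B_T,\qquad\sum_tN(g_t)^2\le B_T^2 .$$

*Proof.* The first claim restates $\mathbf 1\in\mathcal A$. The set $\mathcal A$ is convex and $\mathbf 1$ maximizes $\sum_i\ln a_i$ over it. First-order optimality gives $\sum_ia_i\le d$ for every $a\in\mathcal A$.

By Cauchy–Schwarz, every $a\in\mathcal A$ and $y\in\mathbb R^d$ satisfy $\|y\|_1\le\sqrt d\,\|y\|_{1/a}$ and $N(y)\le\|y\|_{1/a}$. The three inequalities follow from $\sum_t\|g_t\|_{1/a}^2=\|\sigma_T\|_{1/a}^2$ and $B_T=\inf_{a\in\mathcal A}\|\sigma_T\|_{1/a}$. ∎

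A family $\mathcal Q$ *separates* a disjoint pair $(U,G)$ if some $Q\in\mathcal Q$ contains $U$ and avoids $G$. The recursion in the next proof is that of Lovász & Saks (1993).

**Lemma 4.** *Let $\mathcal U$ and $\mathcal G$ be families of subsets of $[d]$ with $|U\cap G|\le s$ for all $U\in\mathcal U$ and $G\in\mathcal G$. Then some family of at most $2^{sL^2}$ sets separates every disjoint pair in $\mathcal U\times\mathcal G$.*

*Proof.* Let $D(U,G)=1$ if $U\cap G=\emptyset$, and $D(U,G)=0$ otherwise. By inclusion–exclusion,
$$D(U,G)=\sum_{I\subseteq[d],\,|I|\le s}(-1)^{|I|}\,\mathbb 1[I\subseteq U]\,\mathbb 1[I\subseteq G].$$
So $D$ has rank at most $(d+1)^s$.

It suffices to show that $(d+1)^{\log_2R}$ sets are enough for any two families whose disjointness matrix has rank $R\ge1$. We use induction on $R$. A matrix of rank $0$ has no disjoint pairs and needs no sets.

Let $\mathcal U_i$ and $\mathcal G_i$ be the subfamilies of sets containing $i$. The block $D[\mathcal U_i,\mathcal G_i]$ is zero, so
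$$\operatorname{rank}D[\mathcal U_i,\mathcal G]+\operatorname{rank}D[\mathcal U,\mathcal G_i]\le R .$$
Let $Q_0$ be the set of indices $i$ for which the first rank exceeds $R/2$. Assign to each $i\notin Q_0$ the subproblem $(\mathcal U_i,\mathcal G)$, and to each $i\in Q_0$ the subproblem $(\mathcal U,\mathcal G_i)$. All $d$ subproblems have rank at most $R/2$.

If $Q_0$ fails to separate a disjoint pair $(U,G)$, then either $U$ contains some $i\notin Q_0$ or $G$ contains some $i\in Q_0$. In both cases the pair belongs to the subproblem of $i$.

For $R=1$, the set $Q_0$ alone therefore suffices. For $R\ge2$, we use at most
$$1+d(d+1)^{\log_2R-1}\le(d+1)^{\log_2R}$$
sets. ∎
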